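# Outlier Detection through Nonlinear Generative Models with Optimal Stability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correction of sparse outliers when the redundancy has to pass through a nonlinear generator. A linear layer mixes $k$ latent vectors into $m$ vectors, and a generator of polynomial degree $D\ge2$ is evaluated on each. All outputs are noisy, and $l$ of them are arbitrary. Without noise, $m=D(k-1)+1+2l$ outputs are known to suffice, but the known decoders are numerically unstable.

We determine how much stability $\gamma$ additional outputs can buy. We construct a mixing layer and a decoder with noise amplification $(\gamma+2)^{O(Dm/(\gamma+1))}$. The decoder uses one singular value decomposition and one least-squares fit, and it does not need the weights of the generator. Conversely, when $m/4\le l\le0.49m$ and $\gamma+1$ is at most a small multiple of $k$, every bounded mixing layer and every decoder has amplification $(\gamma+2)^{\Omega(m/(\gamma+1))}$. For fixed $D$ in this range, exponential instability is unavoidable at the minimal number of outputs, and a fraction $\varepsilon$ of additional outputs reduces the optimal amplification to $m^{\Theta(1/\varepsilon)}$.

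## 1 Introduction

In the outlier detection problem one observes

$$y=x+e+\eta\in\mathbb R^m, \tag{1.1}$$

where $x$ is a redundant representation of a signal, $e$ has at most $l$ nonzero entries of arbitrary size, and $\eta$ is small noise. The task is to recover $x$, and with it $e$. A useful solution needs little redundancy, an efficient decoder, and an error that is not much larger than $\eta$.

When $x$ depends linearly on the signal, convex programming corrects a constant fraction of outliers stably [2, 3]. Stability itself costs almost no redundancy in this case. If $m/k$ is bounded, all sets of $(1+\varepsilon)k$ rows of a Gaussian $m\times k$ matrix have a condition number independent of the dimension, with high probability [4]. Nonlinear measurements were treated in [5].

Building on compressed sensing with generative models [6], Yi, Le, Wang, Wu and Xu [1] proposed to use a neural network as the source of redundancy. They asked whether nonlinear networks of any depth correct outliers as well as linear ones. The guarantees in their 2018 paper concern exact $\ell_0$ minimization without noise. Its later version and [7] analyze robust nonconvex objectives. These results do not say what nonlinearity costs in stability when the redundancy is close to its minimum.

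We answer this question for a network that mixes linearly and then applies a nonlinear generator:

$$x_i=G\Big(\sum_{j=1}^kE_{ij}z_j\Big),\qquad i=1,\dots,m. \tag{1.2}$$

This is also how one protects $k$ evaluations of $G$ that are carried out by $m$ unreliable devices. If $G$ is a polynomial of degree $D$, the Lagrange coding of Yu et al. [8] corrects $l$ outliers in exact arithmetic whenever

$$\gamma:=m-2l-D(k-1)-1\ \ge\ 0. \tag{1.3}$$

They show that this count is optimal, apart from a range of small $m$ in which replication is better. Over the reals, however, Lagrange coding requires polynomial extrapolation, and its instability has been studied extensively [9, 10, 11, 12]. The worst-case bounds of [9, 10] have the form $m^{O(r)}$ for $r$ missing outputs, so they are polynomial only for bounded $r$. To our knowledge, no subexponential bound was known near (1.3) for a constant fraction of outliers, nor was it known whether another mixing layer could avoid the instability.

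Let $K^*$ be the least noise amplification over all bounded mixing layers and all decoders. We prove that

$$\log K^*=\Theta\Big(\frac{m\log(\gamma+2)}{\gamma+1}\Big) \tag{1.4}$$

for fixed $D\ge2$, $m/4\le l\le0.49m$ and $\gamma+1\le ck$. The contributions behind this formula are the following.

- We construct mixing layers that attain the upper bound for all $k$, $l$ and $\gamma\ge0$, with a decoder that never inverts the generator (Theorem 4.6). With $\gamma=\varepsilon m$, it loses $O((D/\varepsilon)\log m)$ bits of precision.
- We prove a sampling inequality for meromorphic functions on Riemann surfaces built from expander graphs (Theorem 4.5). It gives real algebraic-geometry codes that are polynomially conditioned, together with their coordinatewise products.
- We prove the matching lower bound without assuming any algebraic structure of the mixing layer (Theorem 4.11). For $\gamma=0$ it is $2^{\Omega(m)}$. For $\gamma=\varepsilon m$ it is $m^{\Omega(1/\varepsilon)}$, whereas a constant is possible for linear generators.

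Several ingredients are classical. Codes on curves and the use of their products are well known over finite fields [13, 14]. Our algorithm is a least-squares form of Welch–Berlekamp decoding, in the setting of error-correcting pairs [15]. Surfaces modeled on expanders go back to Buser and Brooks [16, 17]. The converse begins with the shortening step of Castelnuovo's lemma; see [18] for the case of exact equality in coding language. It then uses Petridis's proof of Plünnecke's inequality [19], whose linear version is in [20], a lemma of Flanders [21], and Forster's normalization [22].

Section 2 states the problem, and Section 3 gives the construction and the algorithm. Section 4 contains the proofs, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|e\|_0$ counts nonzero entries, and $x_S$ is the restriction of $x$ to an index set $S$. Products of vectors are coordinatewise. For subspaces $A,B$, we write $AB$ for the span of all products $ab$ with $a\in A$, $b\in B$. The standard basis of $\mathbb R^k$ is $\delta_1,\dots,\delta_k$. A *form* is a homogeneous polynomial. The letters $c,C$ denote positive absolute constants whose values may change.

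## 2 Problem Statement

Let $G:\mathbb R^p\to\mathbb R$ be a polynomial of degree at most $D$, where $D\ge2$. An example is one output coordinate of a network with polynomial activations and arbitrary widths, weights and biases. Generators with several outputs are handled one coordinate at a time.

A *mixing layer* is a matrix $E\in\mathbb R^{m\times k}$ with entries in $[-2,2]$. This normalization prevents one from defeating the noise by scaling up the inputs. For latent vectors $z_1,\dots,z_k\in\mathbb R^p$, we observe (1.1) with $x$ given by (1.2).

A decoder is any map $\Psi:\mathbb R^m\to\mathbb R^k$. The pair $(E,\Psi)$ has *amplification* $K$ if

$$\big\|\Psi(y)-(G(z_1),\dots,G(z_k))\big\|\le K\|\eta\| \tag{2.1}$$

for every $p$, every such $G$, all $z_j$, every $e$ with $\|e\|_0\le l$, and every $\eta$. Let $K^*=K^*(m,k,l,D)$ be the infimum of $K$ over all pairs. Throughout, $\gamma\ge0$ is defined by (1.3), and

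$$T:=m-2l=D(k-1)+1+\gamma .$$

**Remarks:** (1) If $p=1$ and $G$ is the identity, then (1.2) is a linear generator as in [1]. If $p=1$ and $G$ is an activation function, it is one nonlinear layer. Our setting differs from [1] in that the mixing weights are designed and the decoder does not use $G$.

(2) For such a decoder, polynomial activations are the only case in which mixing can help. Section 4.1 shows that ReLU, leaky ReLU and all other continuous nonpolynomial activations force plain replication.

## 3 Solving the Outlier Detection Problem via Error Locators on Expander Surfaces

We construct an integer $N\ge1$, nested subspaces $V_0\subseteq V_1\subseteq\cdots$ of $\mathbb R^m$, and integers $\kappa,\alpha$ with three properties:

- **(P1)** $V_0$ contains the all-ones vector, and $V_bV_{b'}\subseteq V_{b+b'}$.
- **(P2)** $\dim V_\kappa\ge k$ and $\dim V_\alpha>l$.
- **(P3)** $(\alpha+D\kappa)N<m-l$.

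If $\gamma<16(D+1)$, take $N=1$, $\kappa=k-1$ and $\alpha=l$. Let $V_b$ consist of the values of real polynomials of degree at most $b$ at $1/m,2/m,\dots,1$. This is Lagrange coding, and (P1)–(P3) hold. For larger $\gamma$, we spend the additional outputs on the genus of a surface.

### 3.1 The Surface

Suppose $\gamma\ge16(D+1)$. Let $N$ be the largest integer of the form $2n^2$ with $8(D+1)N\le\gamma$, and put $\Lambda=\lceil m/N\rceil$. Then

$$2\le N\le\gamma,\qquad \Lambda\le \frac{CDm}{\gamma+1}. \tag{3.1}$$

The Margulis–Gabber–Galil graph on $\mathbb Z_n^2$ is defined by eight permutations, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [23, Theorem 8.2]. Its bipartite double cover has $N$ vertices and is a union of perfect matchings $\pi_1,\dots,\pi_8$. For real numbers $F_v$ on these vertices with mean $\bar F$, the spectral gap gives

$$\sum_v(F_v-\bar F)^2\le2\sum_{\text{edges }vw}(F_v-F_w)^2. \tag{3.2}$$

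For $j=\pm1,\dots,\pm8$, put $c_j=100j\sqrt{-1}$. A *sheet* is the Riemann sphere, with coordinate $\zeta$, from which the sixteen discs $|\zeta-c_j|<1$ are removed. Take one sheet for each vertex. For $|w|=1$, identify the point $c_j+w$ of sheet $v$ with the point $c_j+1/w$ of sheet $\pi_{|j|}(v)$.

The result is a compact connected Riemann surface $\mathcal X$. Its Euler characteristic is $-14N$, so its genus is $7N+1$. Complex conjugation on every sheet respects the identifications.

Let $\mathcal L_b$ be the real vector space of meromorphic functions on $\mathcal X$ that commute with conjugation and have poles only at the $N$ points $\infty$, each of order at most $b$. Its real dimension equals the complex dimension of the corresponding Riemann–Roch space. Riemann's inequality therefore gives

$$\dim\mathcal L_b\ge bN+1-(7N+1)=(b-7)N.$$

Mark $m$ distinct points $p_1,\dots,p_m$, chosen among the points $1/\Lambda,2/\Lambda,\dots,1$ of the sheets. Define

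$$V_b=\{(f(p_1),\dots,f(p_m)):f\in\mathcal L_b\},\qquad \kappa=\Big\lceil\frac kN\Big\rceil+7,\qquad \alpha=\Big\lceil\frac{l+1}N\Big\rceil+7 .$$

Property (P1) is immediate. Since $\kappa N\le k-1+8N$ and $\alpha N\le l+8N$,

$$(\alpha+D\kappa)N\le l+D(k-1)+\gamma=m-l-1,$$

which is (P3). A nonzero $f\in\mathcal L_b$ has at most $bN$ zeros, so evaluation is injective when $bN<m$. This gives (P2).

**Remarks:** These spaces have a concrete description. On each sheet, $f$ is a polynomial of degree at most $b$ plus a Laurent tail at each hole. The gluing equates the coefficient of $w^{-t}$ on one side of a hole with that of $w^t$ on the other. The equations with $t\ge1$ determine the tails from the polynomials by a contraction, and those with $t=0$ are $8N$ linear constraints. We work in exact real arithmetic and regard orthonormal bases of the $V_b$ as precomputed.

### 3.2 The Mixing Layer and the Algorithm

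Choose an $m\times k$ matrix $B$ with independent columns in $V_\kappa$. Choose an invertible $k\times k$ row submatrix $B_0$ whose absolute determinant cannot be more than doubled by exchanging one row. Put $E=BB_0^{-1}$.

By Cramer's rule, the entries of $E$ lie in $[-2,2]$. Moreover, $E$ contains the identity matrix, so the values $G(z_j)$ are coordinates of $x$. Each coordinate of $\sum_jE_{ij}z_j$, viewed as a function of $i$, lies in $V_\kappa$. Hence (P1) gives

$$x\in V_{D\kappa}. \tag{3.3}$$

**Algorithm 1 (Spectral error location).**

*Input:* $y\in\mathbb R^m$.

1. Find a unit vector $a\in V_\alpha$ that minimizes the distance from $ay$ to $V_{\alpha+D\kappa}$.
2. Discard the $\alpha N$ indices with the smallest $|a_i|$, and call the remaining set $S$.
3. Find $\hat x\in V_{D\kappa}$ that minimizes $\|(\hat x-y)_S\|$.

*Output:* $\hat x$ and the outlier estimate $y-\hat x$.

Step 1 computes a smallest singular vector, and Step 3 is a least-squares problem. Both involve matrices of size at most $m\times m$. The noise level is not an input.

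## 4 Performance Analysis

We first reduce both bounds to sampling inequalities. We then prove such an inequality on $\mathcal X$ and derive the recovery guarantee. Finally, we prove the converse.

### 4.1 Necessary and Sufficient Recovery Conditions

The first lemma is a quantitative form of the minimum-distance condition of [5] and [1, Theorem 4.1].

**Lemma 4.1.** *Let $(E,\Psi)$ have amplification $K$, and let $r_1,\dots,r_m\in\mathbb R^k$ be the rows of $E$. For every form $F$ of degree $D$ on $\mathbb R^k$, every $j$, and every set $S$ of at least $T$ rows,*

$$|F(\delta_j)|\le K\Big(\sum_{i\in S}F(r_i)^2\Big)^{1/2}.$$

*Proof:* Take $z_j=\delta_j$ and $x_i=F(r_i)$. Split the complement of $S$ into sets $S_1,S_2$ of size at most $l$. Let $y$ equal $x$ on $S_1$ and vanish elsewhere. This $y$ arises from $G=0$ without noise, so $\Psi(y)=0$. It also arises from $G=F$, with outliers on $S_2$ and noise of norm $\|x_S\|$. Now apply (2.1). $\square$

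**Remarks:** (1) The lemma holds even if the decoder only has to handle one known generator,
$$G_*(z)=\sum_{t=1}^{m+k}\big(z_t^D-z_{m+k+t}^D\big).$$
Indeed, on the $m+k$ points $r_i,\delta_j$, every form of degree $D$ agrees with a signed sum of at most $m+k$ powers of linear forms. Its values therefore arise from $G_*$ with suitable latent vectors.

(2) Networks with one hidden layer and a continuous nonpolynomial activation interpolate arbitrary finite data [24, Theorem 5.1]. Such a network can equal $1$ at $\delta_j$ and $0$ at every row different from $\delta_j$. By the proof above, a decoder for all these networks needs $2l+1$ rows equal to each $\delta_j$, so $m\ge(2l+1)k$.

**Lemma 4.2.** *Suppose that $K_0\ge1$ satisfies*

$$\|f\|_\infty\le K_0\|f_S\|_\infty\quad\text{whenever } f\in V_b \text{ and } |S|>bN. \tag{4.1}$$

*Then Algorithm 1 returns $\hat x$ with $\|\hat x-x\|\le5m^{3/2}K_0^3\|\eta\|$.*

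*Proof:* By (P2), some unit vector $a^*\in V_\alpha$ vanishes on the support of $e$. We have $a^*y=a^*x+a^*\eta$, and $a^*x\in V_{\alpha+D\kappa}$ by (3.3). The minimum in Step 1 is therefore at most $\|\eta\|$.

Let $g$ be the projection of $ay$ onto $V_{\alpha+D\kappa}$, and put $h=g-ax\in V_{\alpha+D\kappa}$. Then

$$\|h-ae\|\le\|g-ay\|+\|a\eta\|\le2\|\eta\|.$$

Thus $|h_i|\le2\|\eta\|$ on at least $m-l$ indices. By (P3) and (4.1), $\|h\|_\infty\le2K_0\|\eta\|$, and hence $\|ae\|_\infty\le4K_0\|\eta\|$.

For a retained index $i\in S$, apply (4.1) to $a$ on the discarded indices together with $i$. This gives $|a_i|\ge1/(K_0\sqrt m)$. Consequently $|e_i|\le4K_0^2\sqrt m\|\eta\|$ on $S$, and

$$\|(e+\eta)_S\|\le5K_0^2m\|\eta\|.$$

The vector $(\hat x-x)_S$ is an orthogonal projection of $(e+\eta)_S$, so it obeys the same bound. Finally, $|S|=m-\alpha N>D\kappa N$, so (4.1) applies to $\hat x-x$ and gives the claim. $\square$

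### 4.2 A Sampling Inequality on Expander Surfaces

Give each sheet its spherical area, normalized to total mass one, and call the resulting measure $A$. Write $\mathcal E(F)=\int_{\mathcal X}|\nabla F|^2$ for the Dirichlet integral. It does not depend on the choice of conformal coordinates.

**Lemma 4.3.** *If a Lipschitz function $F$ on $\mathcal X$ vanishes on a set of area at least $N/2$, then $\int F^2\,dA\le C\mathcal E(F)$.*

*Proof:* Let $F_v$ and $\mathcal E_v$ be the mean and the Dirichlet integral on sheet $v$. All sheets are copies of one smooth connected domain. Its Poincaré inequality gives $\int_v(F-F_v)^2dA\le C\mathcal E_v$. By its trace inequality, the mean of $F$ over any boundary circle is within $C\mathcal E_v^{1/2}$ of $F_v$.

Adjacent sheets share a circle, so $(F_v-F_w)^2\le C(\mathcal E_v+\mathcal E_w)$. Now (3.2) gives $\int(F-\bar F)^2dA\le C\mathcal E(F)$. Restricting this integral to the zero set of $F$ gives $N\bar F^2\le C\mathcal E(F)$. Together these prove the claim. $\square$

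**Lemma 4.4.** *If a polynomial of degree less than $s$ has modulus at most $1$ at $s$ of the points $1/\Lambda,\dots,1$, then it has modulus at most $e^{8\Lambda}$ on $|\zeta|\le3$.*

*Proof:* Order the nodes and apply Lagrange's formula. The modulus is at most

$$\sum_{i=1}^s\frac{(4\Lambda)^{s-1}}{(i-1)!\,(s-i)!}=\frac{(8\Lambda)^{s-1}}{(s-1)!}\le e^{8\Lambda}.\qquad\square$$

**Theorem 4.5.** *If $f\in\mathcal L_b$ and $S$ is a set of more than $bN$ marked points, then*

$$\max_{1\le i\le m}|f(p_i)|\le N^{C\Lambda}\max_{p\in S}|f(p)|.$$

The idea is that $f$ has too few zeros to explain all of its small values, so it must be small across part of some sheet. Expansion then spreads this bound over the whole surface in $O(\log N)$ steps.

*Proof:* We may assume $f\ne0$ and $\max_S|f|=1$. Note that $b<\Lambda$.

Let $s_v\le\Lambda$ be the number of points of $S$ on sheet $v$. Call the sheet *deficient* if $f$ has fewer than $s_v$ zeros in its disc $|\zeta|<3$, counted with multiplicity. Let $N_0$ be the number of deficient sheets. Since $f$ has at most $bN<|S|$ zeros, $N_0\ge1$.

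**Small values on deficient sheets.** On a deficient sheet, every circle $|\zeta|=\rho$ with $2\le\rho\le3$ contains a point where $|f|\le e^{8\Lambda}$. To see this, let $R$ be the polynomial of degree less than $s_v$ that interpolates $f$ at the points of $S$ on the sheet. If the claim failed, Lemma 4.4 would give $|f|>|R|$ on the circle. By Rouché's theorem, $f$ would have as many zeros inside as $f-R$, which has at least $s_v$.

**The potential.** On a sheet that is not deficient, select $s_v$ zeros of $f$ in $|\zeta|<3$, and let $q_v$ be the monic polynomial with these roots. On a deficient sheet, put $q_v=1$.

Fix a smooth cutoff $\chi_0$ that equals $1$ for $|\zeta|\le4$ and $0$ for $|\zeta|\ge5$. Fix a smooth cutoff $\chi_\infty$ that equals $0$ for $|\zeta|\le900$ and $1$ for $|\zeta|\ge1000$. Both vanish near the holes. On sheet $v$ define

$$u=\log|f|-\chi_0\log|q_v|-b\chi_\infty\log|\zeta|.$$

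This function is smooth on $\mathcal X$, except at finitely many points where it tends to $-\infty$. As measures,

$$\Delta u=2\pi\nu+\beta\,dA,\qquad \nu\ge0,\qquad \nu(\mathcal X)\le\Lambda N_0,\qquad|\beta|\le C\Lambda. \tag{4.2}$$

Here $\nu$ is the divisor of $f$, plus $b$ times each point $\infty$, minus the selected zeros. Its mass is

$$bN-\sum_{v\text{ not deficient}}s_v\ <\ \sum_{v\text{ deficient}}s_v\ \le\ \Lambda N_0.$$

The density $\beta$ is supported where the cutoffs vary. On $4\le|\zeta|\le5$, the roots of $q_v$ are at distance between $1$ and $8$, so $\log|q_v|$ and its gradient are $O(\Lambda)$. The second cutoff contributes $O(b)$. This proves (4.2).

Let $\mu$ be a median of $u$ with respect to $A$. Put $H=C_1\Lambda$, where $C_1$ is a sufficiently large absolute constant.

**Bounding the median.** Suppose $t\ge8\Lambda$ and $t+H\le\mu$. The function $F=\min\{(t+H-u)_+,H\}$ is Lipschitz, is constant near the singularities, and vanishes on $\{u\ge\mu\}$. Green's formula and (4.2) give

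$$\mathcal E(F)=\int F\,\Delta u\le C\Lambda H\big(N_0+A\{u<t+H\}\big).$$

On a deficient sheet, $F$ takes the value $H$ on every circle $|\zeta|=\rho$ with $2\le\rho\le3$. The one-dimensional Sobolev inequality gives $H^2\le C\oint(F^2+|\nabla F|^2)$ on almost every such circle. Integrate over $\rho$ and sum over the deficient sheets. Since also $F=H$ on $\{u<t\}$, Lemma 4.3 yields

$$H^2\big(N_0+A\{u<t\}\big)\le C\Big(\int F^2dA+\mathcal E(F)\Big)\le C\mathcal E(F).$$

For large $C_1$, the last two displays imply

$$N_0+A\{u<t+H\}\ge2\big(N_0+A\{u<t\}\big).$$

The quantity that doubles always lies in $[1,2N]$. Starting from $t=8\Lambda$, we conclude that $\mu\le C\Lambda\log N$.

**Bounding the maximum.** For $t\ge\mu$, take $F=\min\{(u-t)_+,H\}$. It vanishes on $\{u\le\mu\}$, which includes a neighborhood of the support of $\nu$. Therefore

$$H^2A\{u>t+H\}\le C\mathcal E(F)=-C\int F\beta\,dA\le C\Lambda H\,A\{u>t\}.$$

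For large $C_1$, the area of $\{u>t\}$ at least halves whenever $t$ increases by $H$. With $t_1=\mu+H\lceil\log_2N\rceil$, it follows that $\int(u-t_1)_+\,dA\le2H$.

On $|\zeta|<4$, the function $u=\log|f/q_v|$ is subharmonic. The mean value inequality on a unit disc gives $u(p_i)\le t_1+CH\le C\Lambda\log N$. Finally, $|f(p_i)|\le4^\Lambda e^{u(p_i)}$. $\square$

### 4.3 Recovery Guarantee for Polynomial Generators

**Theorem 4.6.** *Let $D\ge2$, $k\ge1$, $l\ge0$ and $\gamma\ge0$, and let $E$ be the mixing layer of Section 3. For every polynomial generator of degree at most $D$, all latent vectors, every $e$ with $\|e\|_0\le l$, and every $\eta$, Algorithm 1 returns $\hat x$ with*

$$\|\hat x-x\|\le(\gamma+2)^{CDm/(\gamma+1)}\,\|\eta\|.$$

*In particular, $K^*\le(\gamma+2)^{CDm/(\gamma+1)}$.*

*Proof:* Suppose $\gamma\ge16(D+1)$. Theorem 4.5 gives (4.1) with $K_0=N^{C\Lambda}$. Since $m\le\Lambda N\le N^{\Lambda+1}$, the factor in Lemma 4.2 is also at most $N^{C\Lambda}$. Now use (3.1).

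Suppose $\gamma<16(D+1)$. Lemma 4.4 with $\Lambda=m$ gives (4.1) with $K_0=e^{8m}$. The factor in Lemma 4.2 is then at most $e^{Cm}$, which suffices because $\gamma+1\le24D$. $\square$

**Remarks:** (1) Missing outputs are covered as well. Suppose only the outputs in a set $I$ arrive, and $l'\le(|I|-T)/2$ of them are outliers. Compute $\alpha$ from $l'$ and run the algorithm on the coordinates in $I$. The proof is unchanged.

(2) The theorem covers batches of matrix products, for which $D=2$. For a deep network with quadratic activations, one may also decode and mix again after each layer. The number of outputs needed is then the one for $D=2$, whatever the depth.

### 4.4 A Converse for Arbitrary Mixing Layers

In this subsection, $(E,\Psi)$ is any pair with finite amplification $K$. We assume $l\ge m/4$ and $\gamma+1\le ck$ for a sufficiently small $c$. Then

$$m\ge2T,\qquad k-1+\gamma\le m/3. \tag{4.3}$$

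We will construct a quadratic form that is large at some $\delta_j$ and extremely small on $T$ rows. Rows are always counted by index, so repeated rows are allowed.

**Lemma 4.7.** *(a) Any $k+\gamma$ rows of $E$ span $\mathbb R^k$.*

*(b) The space $Q$ of values of quadratic forms at $r_1,\dots,r_m,\delta_1,\dots,\delta_k$ has dimension at most $2k-1+\gamma$.*

*Proof:* Lemma 4.1, applied to $D$-th powers of linear forms, shows that any $T$ rows span $\mathbb R^k$.

We claim that a form $F$ of degree $b\le D$ with $F(\delta_j)\ne0$ vanishes on at most $b(k-1)+\gamma$ rows. For $b=D$ this follows from Lemma 4.1. For $b<D$, multiplying by a power of the $j$-th coordinate shows that $F$ vanishes on fewer than $T$ rows. By (4.3), the other rows span $\mathbb R^k$. Choose $k-1$ of them that form a basis together with $\delta_j$. Let $\ell$ be the linear form that vanishes on them and has $\ell(\delta_j)=1$. Then $F\ell$ has at least $k-1$ more zeros than $F$, and downward induction proves the claim. The case $b=1$ is (a).

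By the case $b=2$, evaluation of quadratic forms at each $\delta_j$ is a linear combination of the evaluations at the rows. Complete evaluation at $\delta_1$ to a basis of $Q^*$ by adding $\dim Q-1$ row evaluations. Some quadratic form vanishes on these rows and not at $\delta_1$. Hence $\dim Q-1\le2(k-1)+\gamma$. $\square$

Put $s=32(\gamma+1)$. We may assume $s\le k/10$.

**Lemma 4.8.** *There is a set $P$ of $k-s$ independent rows such that $J=\{j:\delta_j\notin\operatorname{span}P\}$ has more than $k/10$ elements.*

*Proof:* Choose the rows one at a time, each uniformly among the rows outside the current span. Fix a set $J_0$ of $k'=\lfloor k/10\rfloor$ coordinates. Say that a step *stalls* if the projections of the previous rows to $\mathbb R^{J_0}$ span a proper subspace and the projection of the new row lies in it. The preimage of that subspace contains the current span. By Lemma 4.7(a) and (4.3), it contains at most $m/3$ rows. Each step therefore stalls with conditional probability at most $1/3$.

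If $J\subseteq J_0$, then $\operatorname{span}P$ contains the kernel of the projection, so its image is a proper subspace. In that case all but at most $k'$ steps stall. Taking a union bound over $J_0$ and over the exceptional steps,

$$\Pr\big(|J|\le k'\big)\le\binom{k}{k'}^2\,3^{-(k-s-k')}\le2^{0.94k}\,3^{-0.8k}<1.\qquad\square$$

Fix this $P$, and identify $\mathbb R^k/\operatorname{span}P$ with $\mathbb R^s$. By Lemma 4.7(a), any $s+\gamma$ rows outside $P$ span this quotient. We can therefore extract disjoint bases of the quotient until fewer than $s+\gamma$ rows remain. Their union $\Omega$ satisfies

$$|\Omega|\ge m-(k-1+\gamma)\ge2m/3.$$

Let $\Sigma$ be the disjoint union of the index sets $\Omega$ and $J$. For $\sigma\in\Sigma$, let $\xi_\sigma\in\mathbb R^s$ be the image of the corresponding point $r_i$ or $\delta_j$. Every $\xi_\sigma$ is nonzero.

Let $\mathcal C\subseteq\mathbb R^\Sigma$ consist of the values of linear forms on $\mathbb R^k$. Let $W\subseteq\mathcal C$ come from the linear forms that vanish on $P$. We have $\dim\mathcal C=k$, since $|\Omega|\ge T$. The independent points of $P$ impose independent conditions on quadratic forms, so Lemma 4.7(b) gives

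$$\dim(W\mathcal C)\le(2k-1+\gamma)-(k-s)\le k+2s. \tag{4.4}$$

The next lemma is an approximate form of Forster's normalization [22].

**Lemma 4.9.** *There is an invertible $s\times s$ matrix $M$ such that the unit vectors $v_\sigma=M\xi_\sigma/\|M\xi_\sigma\|$ satisfy*

$$\frac1{|\Omega|}\sum_{i\in\Omega}\langle v_i,v\rangle^2\le\frac4s\quad\text{for every unit vector } v.$$

*Proof:* The function
$$\log|\det M|-\frac s{|\Omega|}\sum_{i\in\Omega}\log\|M\xi_i\|$$
is bounded above, by Hadamard's inequality on each of the bases that make up $\Omega$. Choose $M$ within $1/2$ of the supremum. Compose it with the map that shrinks the direction $v$ by the factor $1/\sqrt2$. The function changes by at least

$$-\frac{\log2}2+\frac s{4|\Omega|}\sum_{i\in\Omega}\langle v_i,v\rangle^2.$$

This change is at most $1/2$, which proves the claim. $\square$

Inequality (4.4) says that multiplication by $W$ barely increases the dimension of $\mathcal C$. The following lemma, which is the main step of the converse, turns this dimension estimate into exact membership of high powers in $\mathcal C^2$.

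**Lemma 4.10.** *Let $\mathcal C,W\subseteq\mathbb R^\Sigma$ satisfy $\dim\mathcal C=k$ and $\dim(W\mathcal C)\le k+2s$. Let $\omega\in W^2$ have no zero coordinate. Put $U=\omega^{-1}W^2$ and $t=\lfloor k/(10^5s)\rfloor$. There is a subspace $X_0\subseteq\mathcal C$ of codimension at most $k/50$ such that*

$$\varphi^{2t}f^2\in\mathcal C^2\quad\text{for all } \varphi\in U,\ f\in X_0 .$$

*Proof:* **Slow growth.** Put $\lambda=1+200s/k$, and let the subspace $X\subseteq\mathcal C$ minimize $\dim(WX)-\lambda\dim X$. Since $\omega$ has no zero coordinate, neither does a generic element of $W$. Hence $\dim(WX)\ge\dim X$. Comparing $X$ with $\mathcal C$ gives $(\lambda-1)(k-\dim X)\le2s$, so $X$ has codimension at most $k/100$. Minimality also gives

$$\dim(WX)-\dim(WX')\le\lambda(\dim X-\dim X')\quad\text{for every subspace } X'\subseteq X. \tag{4.5}$$

Following Petridis [19], we claim that $\dim(YWX)\le\lambda\dim(YX)$ for every subspace $Y$. This is clear for $Y=0$. Write $Y=Y'+\mathbb Ry$, and put $X'=\{f\in X:yf\in Y'X\}$. Multiplication by $y$ maps $X$ onto $YX/Y'X$ with kernel $X'$. It also maps $WX$ onto $YWX/Y'WX$, with kernel containing $WX'$. By (4.5),

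$$\dim(YWX)-\dim(Y'WX)\le\lambda\big(\dim(YX)-\dim(Y'X)\big),$$

and the claim follows by induction on $\dim Y$. Taking successive powers of $W$ for $Y$, we obtain

$$\dim(U^{2t}X)=\dim(W^{4t}X)\le\lambda^{4t}\dim X\le1.01\dim X. \tag{4.6}$$

**A form of maximal rank.** For $\theta\in(\mathcal C^2)^\perp$, consider the symmetric bilinear form $B_\theta(g,h)=\sum_\sigma\theta_\sigma g_\sigma h_\sigma$ on $U^tX$. Fix $\theta$ for which its rank is largest.

As in [21], if $g\in\ker B_\theta$, then $B_{\theta'}(g,g)=0$ for every $\theta'\in(\mathcal C^2)^\perp$. Indeed, let $Z$ be a complement of the kernel. On $Z\oplus\mathbb Rg$, the determinant of $B_{\theta+\epsilon\theta'}$ is

$$\epsilon\,B_{\theta'}(g,g)\det(B_\theta|_Z)+O(\epsilon^2),$$

and maximality of the rank forces it to vanish. Thus $g^2\in\mathcal C^2$ for every $g\in\ker B_\theta$.

**The subspace.** Define

$$X_0=\Big\{f\in X:\ \sum_\sigma\theta_\sigma f_\sigma h_\sigma=0\text{ for all }h\in U^{2t}X\Big\}.$$

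The all-ones vector lies in $U$, so $X\subseteq U^{2t}X$. The conditions with $h\in X$ hold automatically, because $\theta\perp\mathcal C^2$. By (4.6), $X_0$ has codimension at most $k/100$ in $X$.

Let $f\in X_0$ and $\varphi\in U$. Then $g=\varphi^tf$ lies in $U^tX$. For every $h\in U^tX$ we have $\varphi^th\in U^{2t}X$, so $B_\theta(g,h)=0$. Hence $g\in\ker B_\theta$ and $g^2\in\mathcal C^2$. $\square$

**Theorem 4.11.** *There is an absolute constant $c>0$ such that, whenever $D\ge2$, $l\ge m/4$ and $1\le\gamma+1\le ck$,*

$$K^*\ge(\gamma+2)^{cDk/(\gamma+1)}.$$

*Proof:* Apply Lemma 4.10 with $\omega_\sigma=\|M\xi_\sigma\|^2$, where $M$ is given by Lemma 4.9. This vector lies in $W^2$. For each $j\in J$, the vector

$$\varphi_j(\sigma)=\langle v_\sigma,v_j\rangle^2$$

lies in $U$ and equals $1$ at the index $j$. By Lemma 4.9 and Markov's inequality, $\varphi_j\le16/s\le1/(\gamma+2)$ on at least $\frac34|\Omega|\ge m/2\ge T$ rows.

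Identify $\mathcal C$ with $\mathbb R^k$ through the coefficients of linear forms. The squared distances of the $k$ standard basis vectors from $X_0$ sum to its codimension, which is at most $k/50$. Since $|J|>k/10$, some $j\in J$ has squared distance at most $1/5$. Let $f\in X_0$ be the projection of that basis vector. Its coefficient norm is at most $1$, so

$$f(\delta_j)\ge4/5,\qquad|f(r_i)|\le2\sqrt k\quad\text{for all } i.$$

By Lemma 4.10, some quadratic form $F$ on $\mathbb R^k$ agrees with $\varphi_j^{2t}f^2$ on $\Sigma$. It satisfies

$$F(\delta_j)\ge\frac12,\qquad|F(r_i)|\le4k(\gamma+2)^{-2t}\quad\text{on a set } S \text{ of } T \text{ rows}.$$

Put $D'=\lfloor D/2\rfloor$. Apply Lemma 4.1 to $F^{D'}$, multiplied by the $j$-th coordinate if $D$ is odd. Since $T\le(D+1)k$, we have $2\sqrt T\le(4k)^{D'}$, and therefore

$$K\ge\frac1{2\sqrt T}\Big(\frac{(\gamma+2)^{2t}}{8k}\Big)^{D'}\ge\Big(\frac{(\gamma+2)^{2t}}{32k^2}\Big)^{D'}.$$

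Write $R=k/(\gamma+1)$, so that $t=\lfloor R/(3.2\cdot10^6)\rfloor$. Once $R$ exceeds an absolute constant,

$$32k^2\le(\gamma+2)^{7+2\log_2R}\le(\gamma+2)^t.$$

Hence $K\ge(\gamma+2)^{tD'}\ge(\gamma+2)^{cDR}$. $\square$

**Corollary 4.12.** *If $D\ge2$, $m/4\le l\le0.49m$ and $1\le\gamma+1\le ck$, then*

$$(\gamma+2)^{c'm/(\gamma+1)}\le K^*\le(\gamma+2)^{CDm/(\gamma+1)}$$

*for an absolute constant $c'>0$. In particular, (1.4) holds for fixed $D$.*

*Proof:* We have $0.02m\le T\le2Dk$. Combine Theorems 4.6 and 4.11. $\square$

**Remarks:** The converse allows unlimited computation and asks only for the $k$ values $G(z_j)$, whereas Theorem 4.6 repairs all $m$ outputs. It also holds for the single known generator $G_*$ of Section 4.1. Allowing mixing weights of size $B>2$ weakens the bound by at most the factor $(B/2)^D$.

## 5 Conclusions and Future Directions

For polynomial generators, outliers can be corrected efficiently from nearly the minimal number of outputs, with a logarithmic loss of precision. In the range of Corollary 4.12, the number of bits lost is of order $m\log(\gamma+2)/(\gamma+1)$ for fixed $D$. Codes on expander Riemann surfaces attain this order, and no bounded mixing layer improves on it. Nonlinearity thus has a cost in stability that noiseless identifiability does not reveal.

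Our results are theoretical, and the constants have not been optimized. Two gaps remain: the converse assumes that at least a quarter of the outputs may be outliers, and the exponents in the two bounds differ by a factor of order $D$. It would also be useful to know whether nonlinear mixing layers can do better.
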